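\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{Feasibility and Minimax Regret of Generalized Nash Equilibrium Learning in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether players who learn a variational generalized Nash equilibrium from payoffs can respect their shared constraints while they learn, and what these constraints cost them. We answer both questions for strongly monotone games with linear coupling constraints. Learning by feasible play is possible if and only if the affine hull of the feasible set is a Cartesian product over the players. With noisy payoffs and a Lipschitz pseudo-gradient, the minimax regret (cumulative Nikaido--Isoda gap plus constraint violation) is $\Theta(T^{3/5})$ on every feasible set that is not a product, whereas it is $O(\sqrt{T\ln T})$ on products. For non-product sets we determine the whole trade-off between regret and accuracy, for every integer order of smoothness, and attain it without communication.
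\end{abstract}

\noindent\emph{Key words:} Multi-agent systems, Learning in games, Coupling constraints, Lower bounds

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium (GNE) problem, self-interested agents are tied together by shared constraints, such as the capacity of a link or the balance of supply and demand \cite{FK}. The usual target is the variational GNE (v-GNE), at which all agents face the same price for each constraint. In payoff-based learning the agents must find it from the cost and constraint values observed at the actions they play. Every query is then a real decision, so the quality of the queries matters as well as that of their limit.

The first convergence rates for this problem are due to Tatarenko and Kamgarpour \cite{TK24,TK25}. For strongly monotone games with local and linear shared constraints, \cite{TK25} bounds the mean squared error by $O(t^{-1/4+\delta})$ under one-point feedback and $O(t^{-1/2+\delta})$ under two-point feedback. The exponents improve to $4/15-\delta$ and $4/7$ for interior equilibria, and lower bounds are left open. That algorithm treats its two kinds of constraints differently. Shrunk sets and repeated projections keep every query inside the local sets, while the shared constraints hold only in the limit. This raises the question studied here: \emph{can the shared constraints be respected during learning as the local ones are, and are they more expensive?}

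Without shared constraints, strongly monotone games behave like optimization problems. The error $O(T^{-1/3})$ of \cite{BLM} was improved to $O(T^{-1/2})$ in \cite{DFR}, which matches the single-agent lower bound for noisy values \cite{PT,Sh}. Barrier methods attain regret of order $\sqrt T$, up to logarithms, on any convex body \cite{HL}, and \cite{BLZZ} obtains both guarantees for games with one method. With shared constraints, feasible play has been studied under gradient information. The method of \cite{Sachs} uses communication and is analyzed for a class of games with interior equilibria, and \cite{MLP} designs continuous-time dynamics with control barrier functions. The work \cite{MLC} gives upper bounds on regret and violation in time-varying games with bandit feedback.

We know of no earlier result that separates shared from local constraints in payoff-based learning. We prove such a separation. Along a binding shared constraint, a player can use more of the resource only if the others use less. Her payoffs on the constraint therefore confound her own marginal cost, which determines the v-GNE, with the effect of the others on her, which does not. To tell the two apart the players must leave the constraint, by violating it or by wasting the resource, and both have a first-order cost. For Lipschitz pseudo-gradients this leads to the following results.
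\begin{itemize}
\item The v-GNE can be learned by feasible play if and only if the affine hull of the feasible set is a product. Thus a single balance equation between two players makes it impossible, even with exact payoffs.
\item With noisy payoffs, the minimax regret is $\Theta(T^{3/5})$ on \emph{every} feasible set that is not a product. On such sets the worst-case regret $R$ and mean squared error $\Err$ of any procedure satisfy $R^2\Err^3\ge c>0$. On products the regret is $O(\sqrt{T\ln T})$.
\item One algorithm attains $\Err=O(T^{-\alpha})$ and $R=O(T^{3\alpha/2})$ for each $\alpha\in[2/5,1/2]$, which is the entire optimal frontier. With exact payoffs it attains $\Err=O(1/T)$. From a strictly feasible start it never violates a constraint. These guarantees need neither a rank condition nor an interior equilibrium.
\end{itemize}
If the pseudo-gradient is smooth of order $p$, the exponent $3/5$ becomes $(2p+1)/(4p+1)$, which exceeds $1/2$ for every $p$.

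\subsection*{Notations.}
We write $[N]=\{1,\dots,N\}$. A superscript $i$ marks the block of player $i$, and $-i$ marks the remaining blocks. Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\Proj_\Omega$ is the projection onto $\Omega$. The interior, relative interior and affine hull are denoted by $\inte$, $\ri$ and $\aff$. A set of joint actions is a \emph{product} if it has the form $\Omega^1\times\dots\times\Omega^N$ with one factor per player. The letter $c$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, may depend on the constraints, the noise level, the constants in the assumptions and the fixed parameters of the algorithm, but not on time.

\section{Game Settings}

In the game $\Gamma$, player $i\in[N]$ chooses $a^i\in A^i\subset\R^{d_i}$ and has a cost $J^i:\R^D\to\R$, where $D=\sum_i d_i$. Let
\[
A=A^1\times\dots\times A^N,\qquad C=\{a: g(a)=Ka-l\le 0\},\qquad X=A\cap C,
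\]
with $K\in\R^{n\times D}$. The $j$th row of $K$ is regarded as a vector $K_j\in\R^D$ with blocks $K_j^i$. The pseudo-gradient is $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$.

\begin{assumption}\label{as:sets}
Each $A^i$ is compact and convex, $0\in\inte A$, and $C\cap\inte A\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{as:mon}
The costs are continuously differentiable, and $\langle M(a)-M(b),a-b\rangle\ge\nu\|a-b\|^2$ for all $a,b\in A$, where $\nu>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For an integer $p\ge1$, the mapping $M$ and its derivatives up to order $p-1$ are $L$-Lipschitz on $A$. Moreover, $|J^i|\le L$ and $\|\nabla J^i\|\le L$ on $A$.
\end{assumption}

Assumption~\ref{as:sets} is in force throughout, and $\Delta$ denotes the diameter of $A$. For fixed $A,K,l$, let $\G_p(\nu,L)$ be the class of games satisfying Assumptions~\ref{as:mon} and~\ref{as:smooth}. The case $p=1$ is the Lipschitz setting of \cite{TK25}, to which we have added the interiority conditions of Assumption~\ref{as:sets}. They allow equality constraints, written as pairs of inequalities.

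\begin{definition}
A point $a^*\in X$ is a \emph{v-GNE} if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in X$.
\end{definition}

Under our assumptions the v-GNE exists, is unique, and is a GNE \cite{FK}.

\subsection{Feedback and regret}

In round $t$ a joint action $a(t)\in A$ is played. Player $i$ observes $g(a(t))$ and $J^i(a(t))+\zeta^i(t)$, where the $\zeta^i(t)$ are independent $\mathcal N(0,\varsigma^2)$ variables. For $\varsigma=0$ this is the information available in \cite{TK25}. Every query counts as a round.

A \emph{procedure} chooses each action from past observations and internal randomness, and reports an estimate $\hat a(T)$ after $T$ rounds. It is \emph{feasible} if almost surely $a(t)\in X$ for all $t$. Our lower bounds allow procedures that know $A,K,l$ and pool the observations of all players.

We measure the quality of an action $a\in A$ by its Nikaido--Isoda gap and its violation,
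\[
\Psi(a)=\max_{b\in X}\sum_{i=1}^N\big(J^i(a)-J^i(b^i,a^{-i})\big),\qquad v(a)=\|[g(a)]_+\|,
\]
and set $\ell(a)=[\Psi(a)]_++v(a)$. The gap $\Psi$ is the standard merit function for v-GNE \cite{vHK}, and $\ell(a)=0$ if and only if $a=a^*$. The \emph{regret} and the \emph{error} of a procedure are
\[
R_T=\E\sum_{t=1}^T\ell(a(t)),\qquad \Err_T=\E\|\hat a(T)-a^*\|^2 .
\]
For a feasible procedure and $N=1$, $R_T$ is the usual bandit regret. If $X$ is a product, $\Psi$ is the sum of the players' best-response gaps.

The next lemma bounds $\ell$ in terms of the Lipschitz function
\[
\phi(a)=\langle M(a^*),a-a^*\rangle+\Lambda v(a).
\]

\begin{lemma}\label{lem:gap}
There is $H>0$ such that $\dist(a,X)\le Hv(a)$ on $A$. With $\Lambda=1+\sqrt N LH$, every game in $\G_p(\nu,L)$ satisfies
\[
v(a)\le\phi(a),\qquad \ell(a)\le 2\phi(a)+\frac{L^2}{2\nu}\|a-a^*\|^2\qquad\text{for all }a\in A.
\]
\end{lemma}
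The proof is in Appendix~\ref{app:lemmas}.

\subsection{Transferable constraints}

The following notion describes a binding constraint whose use can be shifted between players.

\begin{definition}\label{def:transfer}
Constraint $j$ is \emph{transferable at} $z\in C\cap\inte A$ if $g_j(z)=0$ and there are a vector $w$ and a player $i$ such that $z\pm w\in X$ and $\langle K_j^i,w^i\rangle\ne0$.
\end{definition}

Since $z\pm w\in X$, every constraint active at $z$ is constant along $w$. If only one constraint is active at $z$, it is transferable exactly when it involves at least two players.

\begin{lemma}\label{lem:geom}
We have $\ri X\subset\inte A$. If $X$ is not a product, some constraint $j$ is transferable at some point $z$. If $\aff X$ is not a product, $j$ can be chosen so that $g_j=0$ on $X$.
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}.

\section{Payoff-based learning algorithm}

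We start from the construction of \cite{TK25}. Player $i$ descends on the local Lagrangian $J^i(a)+\langle\lambda,g(a)\rangle$, and a virtual dual player has the regularized cost $-\langle\lambda,g(a)\rangle+\frac{\varepsilon}{2}\|\lambda\|^2$ on $\R^n_+$. We make three changes. The dual player best-responds, the shrinkage adapts to the observed violation, and exploration alternates with periods in which the action is held fixed.

\subsection{Algorithm iterates}

Let $I_+=\{j:l_j>0\}$ index the constraints that hold strictly at the origin, and let
\[
S=\{a\in A: g_j(a)\le0\text{ for all }j\in I_+\}.
\]
Since $0\in\inte S$, we can fix $r>0$ with $rA\subset S$ and $[-r,r]^D\subset S$. Choosing $r$ requires only $l=-g(0)$, an upper bound on $\|K\|$, and bounds on the inner and outer radii of $A$.

The algorithm runs in stages $k=1,2,\dots$. At the start of stage $k$, player $i$ holds a state $\mu_k^i\in A^i$ and knows $g(\mu_k)$. She computes
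\begin{equation}\label{eq:dual}
\lambda_k=\frac{[g(\mu_k)]_+}{\varepsilon_k},\qquad
\rho_k=\max_{j\in I_+}\frac{[g_j(\mu_k)]_+}{l_j},\qquad
\hat\mu_k^i=\frac{\mu_k^i}{1+\rho_k},
\end{equation}
with $\rho_k=0$ if $I_+=\emptyset$. Given the gradient estimate $m_k^i$ defined below, she updates
\begin{equation}\label{eq:update}
\mu_{k+1}^i=\Proj_{A^i}[\mu_k^i-\gamma_km_k^i].
\end{equation}
The new state may be infeasible, so it is not played. Instead the players play
\begin{equation}\label{eq:read}
(1-\sigma_k)\hat\mu_k+\sigma_kr\mu_{k+1},
\end{equation}
where $0<\sigma_k\le1/p$. They observe $(1-\sigma_k)K\hat\mu_k+\sigma_krK\mu_{k+1}-l$. As $l$ and $K\hat\mu_k$ are known, each of them recovers $g(\mu_{k+1})$.

\subsection{Gradient estimations}

Each player independently draws $u_k^i$ uniformly from $\{-1,1\}^{d_i}$. Each of the query points
\begin{equation}\label{eq:query}
\xi_{k,q}=\hat\mu_k+q\sigma_k(ru_k-\hat\mu_k),\qquad q=0,\dots,p,
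\end{equation}
is played $b_k$ times. Let $U^i_{k,q}$ be the average of the costs that player $i$ observes at $\xi_{k,q}$, plus $\langle\lambda_k,g(\xi_{k,q})\rangle$. Her estimate is
\begin{equation}\label{eq:est}
m_k^i=\frac{u_k^i}{r}\sum_{q=1}^p\omega_q\,\frac{U^i_{k,q}-U^i_{k,0}}{q\sigma_k},\qquad \omega_q=(-1)^{q-1}\binom pq .
\end{equation}
Note that $\sum_q\omega_q=1$. The steps are collected in Algorithm~\ref{alg}. The players share a clock and the parameters, but exchange no messages and do not observe each other's actions.

\begin{algorithm}[t]
\caption{Payoff-based v-GNE learning with adaptive shrinkage}\label{alg}
Set $\mu_1=0$, play it once, and observe $g(\mu_1)=-l$. For $k=1,2,\dots$, each player $i$ does the following.
\begin{enumerate}
\item Compute $\lambda_k$ and $\hat\mu^i_k$ from \eqref{eq:dual}.
\item \emph{Explore.} Draw $u_k^i$ and play each of $\xi^i_{k,0},\dots,\xi^i_{k,p}$ for $b_k$ rounds.
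\item \emph{Hold.} Play $\hat\mu^i_k$ for $\tau_k$ rounds.
\item Compute $m^i_k$ and $\mu^i_{k+1}$ from \eqref{eq:est} and \eqref{eq:update}.
\item \emph{Read.} Play block $i$ of \eqref{eq:read} once and recover $g(\mu_{k+1})$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Random signs come from \cite{Spall}, higher-order differences from \cite{Fabian}, and contraction towards an interior point from \cite{FKM,BLM}. With a best-responding dual player, \eqref{eq:update} is a stochastic penalty step. Analyzing such steps through an error bound is a known technique \cite{Nedic}. With exact gradients, it gives the rate $O(1/t)$ for v-GNE seeking in \cite{TLB}.
\end{remark}

\subsection{Properties of the queries and the estimators}

Let $\F_k$ be the history before stage $k$. Put $v_k=v(\mu_k)$ and $\beta=D\|K\|^2\Delta^2/r^2$.

\begin{lemma}\label{lem:safe}
Every action played by Algorithm~\ref{alg} lies in $S$. Moreover, $\|\hat\mu_k-\mu_k\|\le cv_k$, and every action played in stage $k$ is within $p\Delta\sigma_k$ of $\hat\mu_k$.
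\end{lemma}
\begin{proof}
Since $0\in A$, we have $\hat\mu_k\in A$. For $j\in I_+$,
\[
\langle K_j,\hat\mu_k\rangle=\frac{l_j+g_j(\mu_k)}{1+\rho_k}\le l_j,
\]
so $\hat\mu_k\in S$. Each action of stage $k$ is a convex combination of $\hat\mu_k$ and one of the points $ru_k,r\mu_{k+1}\in S$, with weight at most $p\sigma_k$ on the latter. Finally, $\|\hat\mu_k-\mu_k\|\le\rho_k\Delta\le cv_k$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\Gamma\in\G_p(\nu,L)$. Suppose that $\sigma_k^{2p}\le1/k$ and that $\varsigma^2/(b_k\sigma_k^2)$ is bounded. Then
\begin{gather*}
\E\{m_k|\F_k\}=M(\mu_k)+K^\top\lambda_k+Q_k,\qquad \|Q_k\|\le c(k^{-1/2}+v_k),\\
\E\{\|m_k\|^2|\F_k\}\le c+2\beta\|\lambda_k\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
We condition on $\F_k$ and split $m_k$ into the contributions of the constraints, the noise and the costs.

The first equals $r^{-1}u_k\langle\lambda_k,K(ru_k-\hat\mu_k)\rangle$. Its mean is $K^\top\lambda_k$, and its squared norm is at most $\beta\|\lambda_k\|^2$. The second has mean zero and second moment at most $c\varsigma^2/(b_k\sigma_k^2)$. The third is bounded, because $|J^i(\xi_{k,q})-J^i(\xi_{k,0})|\le L\Delta q\sigma_k$. This proves the second-moment bound.

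To find the mean of the third contribution, fix a coordinate $\iota\in[D]$ belonging to player $i$. Let $\tilde u$ be $u_k$ with its $\iota$th entry replaced by an independent uniform variable on $[-1,1]$, and set
\[
F(s)=\E\,[M(\hat\mu_k+s(r\tilde u-\hat\mu_k))]_\iota,\qquad s\in[0,1].
\]
The fundamental theorem of calculus in coordinate $\iota$ gives
\begin{equation}\label{eq:ftc}
\E\big\{[u_k]_\iota\,J^i(\hat\mu_k+s(ru_k-\hat\mu_k))\big\}=srF(s).
\end{equation}
Hence the mean of this coordinate is $\sum_{q=1}^p\omega_qF(q\sigma_k)$. Up to sign, it differs from $F(0)=[M(\hat\mu_k)]_\iota$ by the $p$th forward difference of $F$ with step $\sigma_k$. Since $F^{(p-1)}$ is $L\Delta^p$-Lipschitz, this difference is at most $L\Delta^p\sigma_k^p\le ck^{-1/2}$ in absolute value. Finally, $\|M(\hat\mu_k)-M(\mu_k)\|\le cv_k$ by Lemma~\ref{lem:safe}.
\end{proof}

\section{Convergence rate and regret of the algorithm}

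If round $T$ belongs to stage $k$, the algorithm reports $\hat a(T)=\hat\mu_k$.

\begin{theorem}\label{th:upper}
Fix $\alpha\in[\frac{2p}{4p+1},\frac p{p+1}]$, $G\ge2/\nu$, and $\eta>0$ with $2\beta\eta\le1$. Put $\theta=1/\alpha-1$ and run Algorithm~\ref{alg} with
\[
\gamma_k=\frac Gk,\qquad \varepsilon_k=\frac{\gamma_k}{\eta},\qquad \sigma_k=\frac{1}{p\,k^{1/(2p)}},\qquad b_k=\lceil k^{1/p}\rceil,\qquad \tau_k=\lceil k^{\theta}\rceil .
\]
Then, uniformly over $\G_p(\nu,L)$,
\[
\Err_T=O(T^{-\alpha}),\qquad R_T=O\big(T^{\alpha(2p+1)/(2p)}\big).
\]
No constraint that holds strictly at the origin is ever violated. In particular, the algorithm is feasible if $l>0$.
\end{theorem}

\begin{proof}
The last two claims follow from Lemma~\ref{lem:safe}. For the rates, we first derive a recursion for $e_k=\E\|\mu_k-a^*\|^2$ that retains the term $\phi(\mu_k)$. We then bound $e_k$, bound the sums of $\E\phi(\mu_k)$, and pass from stages to rounds.

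\textbf{Step 1. One stage.} The projection is non-expansive and $\gamma_k\lambda_k=\eta[g(\mu_k)]_+$. Thus Lemma~\ref{lem:est} gives
\[
\E\{\|\mu_{k+1}-a^*\|^2|\F_k\}\le\|\mu_k-a^*\|^2-2\gamma_k\langle M(\mu_k)+K^\top\lambda_k+Q_k,\mu_k-a^*\rangle+c\gamma_k^2+2\beta\eta^2v_k^2 .
\]
Strong monotonicity, the inequality $g(a^*)\le0$, and Young's inequality give, respectively,
\begin{align*}
\langle M(\mu_k),\mu_k-a^*\rangle&\ge\nu\|\mu_k-a^*\|^2+\phi(\mu_k)-\Lambda v_k,\\
\gamma_k\langle K^\top\lambda_k,\mu_k-a^*\rangle&=\eta\langle[g(\mu_k)]_+,g(\mu_k)-g(a^*)\rangle\ge\eta v_k^2,\\
2|\langle Q_k,\mu_k-a^*\rangle|&\le\nu\|\mu_k-a^*\|^2+c/k+cv_k .
\end{align*}
In the last line we also used $\|\mu_k-a^*\|\le\Delta$. Since $2\beta\eta\le1$, the terms containing $v_k$ add up to at most $c\gamma_kv_k-\eta v_k^2\le c^2\gamma_k^2/(4\eta)$. Taking expectations and using $\nu G\ge2$, we obtain
\begin{equation}\label{eq:rec}
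e_{k+1}\le\Big(1-\frac2k\Big)e_k-\frac{2G}{k}\,\E\phi(\mu_k)+\frac{c_0}{k^2}
\end{equation}
for a constant $c_0$.

\textbf{Step 2. Distance to the v-GNE.} Let $c_1=\max\{c_0,2\Delta^2\}$, so that $e_k\le c_1/k$ for $k=1,2$. Suppose this bound holds for some $k\ge2$. Since $\phi\ge0$, \eqref{eq:rec} gives $e_{k+1}\le c_1(k-1)/k^2\le c_1/(k+1)$. Hence $e_k\le c_1/k$ for all $k$. As $v_k\le\|K\|\|\mu_k-a^*\|$, Lemma~\ref{lem:safe} also yields
\begin{equation}\label{eq:dist}
\E\|\hat\mu_k-a^*\|^2\le c/k .
\end{equation}

\textbf{Step 3. The first-order term.} By \eqref{eq:rec}, $(2G/k)\E\phi(\mu_k)\le e_k-e_{k+1}+c_0/k^2$. Summing over $m\le k<2m$, we get
\begin{equation}\label{eq:dyadic}
\sum_{k=m}^{2m-1}\E\phi(\mu_k)\le\frac mG\Big(e_m+\frac{c_0}m\Big)\le c\qquad\text{for every }m\ge1 .
\end{equation}

\textbf{Step 4. From stages to rounds.} Since $\phi$ is Lipschitz and $A$ is bounded, Lemma~\ref{lem:gap} gives
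\[
\ell(a)\le c\big(\phi(\mu_k)+\|\mu_k-a^*\|^2+\|a-\mu_k\|\big),\qquad a\in A.
\]
By Lemmas~\ref{lem:gap} and~\ref{lem:safe}, $\|a-\mu_k\|\le c\phi(\mu_k)$ in the $\tau_k$ holding rounds of stage $k$. In its other $(p+1)b_k+1$ rounds, $\|a-\mu_k\|\le c(\phi(\mu_k)+\sigma_k)$. If round $T$ belongs to stage $m$, it follows that
\begin{equation}\label{eq:regret}
R_T\le c\sum_{k=1}^m\Big((b_k+\tau_k)\Big(\E\phi(\mu_k)+\frac1k\Big)+b_k\sigma_k\Big).
\end{equation}
The range of $\alpha$ corresponds to $1/p\le\theta\le1+1/(2p)$. Hence stage $k$ lasts $\Theta(k^\theta)$ rounds, and $m=\Theta(T^\alpha)$. The bound on $\Err_T$ now follows from \eqref{eq:dist}. Splitting \eqref{eq:regret} into dyadic blocks and applying \eqref{eq:dyadic}, we obtain
\[
R_T\le c\big(m^\theta+m^{1+1/(2p)}\big)=O\big(T^{\alpha(2p+1)/(2p)}\big).\qedhere
\]
\end{proof}

\subsection{The case of Lipschitz pseudo-gradients}

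For $p=1$ the played actions converge at the same rate as the estimates.

\begin{corollary}\label{cor}
Let $p=1$.

1) For each $\alpha\in[2/5,1/2]$, the parameters of Theorem~\ref{th:upper} give $\E\|a(T)-a^*\|^2=O(T^{-\alpha})$ and $R_T=O(T^{3\alpha/2})$.

2) If $\varsigma=0$, the same $\gamma_k,\varepsilon_k$ with $\sigma_k=1/k$, $b_k=1$ and $\tau_k=0$ give $\E\|a(T)-a^*\|^2=O(1/T)$ and $R_T=O(\ln T)$.

In both cases the algorithm is feasible if $l>0$.
\end{corollary}
\begin{proof}
In both cases Lemma~\ref{lem:est} applies, so \eqref{eq:dist}--\eqref{eq:regret} hold. By Lemma~\ref{lem:safe}, the actions of stage $k$ are within $\Delta k^{-1/2}$ of $\hat\mu_k$. This proves 1). In 2) each stage lasts three rounds, and \eqref{eq:dyadic} and \eqref{eq:regret} give $R_T=O(\ln T)$.
\end{proof}

\begin{remark}
With $\alpha=1/2$, part 1) doubles the one-point exponent $1/4$ of \cite{TK25}, although the payoffs are noisy. Part 2) raises the two-point exponents $1/2$ and $4/7$ of \cite{TK24,TK25} to $1$. We make no optimality claim for $\varsigma=0$.
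\end{remark}

\section{Lower bounds}

\subsection{Binding constraints must be left}

Let $\Gamma\in\G_p(2\nu,L/2)$ be any game with a constraint $j$ that is transferable at its v-GNE $z$. Take $i$ and $w$ from Definition~\ref{def:transfer}. In this subsection constants may also depend on $z$ and $w$. We split the constraint into the share of player $i$ and that of the others:
\[
g_j(a)=y(a)+\bar y(a),\qquad y(a)=\langle K_j^i,a^i-z^i\rangle,\qquad \bar y(a)=\langle K_j^{-i},a^{-i}-z^{-i}\rangle .
\]
For $\delta>0$ and $h\in(0,1]$, let $\Gamma_h$ be obtained from $\Gamma$ by adding to $J^i$ the function
\begin{equation}\label{eq:pert}
f_h(a)=\delta h^{p+1}\Big(\sin\frac{y(a)}h+\sin\frac{\bar y(a)}h\Big).
\end{equation}
The first term changes the marginal cost of player $i$. The second does not depend on her action, and it cancels the first wherever $g_j=0$. The linear analogue of \eqref{eq:pert}, adding a multiple of $g_j$ to one cost, is the price-directed parametrization of GNE in \cite{NTF}. The oscillating form keeps the perturbation small away from the constraint too. Let $M_h$ and $z_h$ denote the pseudo-gradient and the v-GNE of $\Gamma_h$.

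\begin{lemma}\label{lem:pert}
For every sufficiently small $\delta>0$ there is $c>0$ such that, for all $h\in(0,1]$,
\[
\Gamma_h\in\G_p(\nu,L),\qquad |f_h(a)|\le\delta h^p\min\{|g_j(a)|,2h\},\qquad \|z_h-z\|\ge ch^p .
\]
\end{lemma}
\begin{proof}
For $0\le q\le p+1$, the $q$th derivative of $f_h$ has norm at most $2\delta\|K_j\|^q$. Since $p+1\ge2$, this proves the first claim for small $\delta$. The second follows from $|\sin x+\sin x'|\le\min\{|x+x'|,2\}$.

The difference $M_h-M$ has a single nonzero block, namely $\delta h^p\cos(y/h)K_j^i$. Adding the variational inequalities for $z$ and $z_h$, we find
\[
\nu\|z_h-z\|^2\le\langle M_h(z_h)-M_h(z),z_h-z\rangle\le\langle M(z)-M_h(z),z_h-z\rangle .
\]
Hence $\|z_h-z\|\le\delta h^p\|K_j\|/\nu$. For small $\delta$, uniformly in $h$, it follows that $z_h\in\inte A$, that the constraints inactive at $z$ are inactive at $z_h$, and that $|y(z_h)|\le h$.

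The constraints active at $z$ are constant along $w$. So $\pm w$ are feasible directions at both $z$ and $z_h$, and $\langle M(z),w\rangle=\langle M_h(z_h),w\rangle=0$. Therefore
\[
L\|w\|\,\|z_h-z\|\ge|\langle M(z_h)-M(z),w\rangle|=\delta h^p\cos\Big(\frac{y(z_h)}h\Big)|\langle K_j^i,w^i\rangle|\ge\frac{\delta h^p}2|\langle K_j^i,w^i\rangle| .\qedhere
\]
\end{proof}

The next theorem limits the accuracy in terms of the total amount by which the constraint is missed, on either side, in the game $\Gamma$ itself.

\begin{theorem}\label{th:info}
Let $\varsigma>0$, and let $\Gamma$, $z$, $j$ be as above. There are $\delta,c>0$ with the following property. For any procedure and any $T\ge1$, put
\[
B_T=\E_\Gamma\sum_{t=1}^T|g_j(a(t))|,\qquad h=\max\big\{(1+B_T)^{-\frac1{2p+1}},\,T^{-\frac1{2p+2}}\big\}.
\]
Then $\Gamma_h\in\G_p(\nu,L)$, and every estimate $\hat a$ computed from the first $T$ rounds satisfies
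\begin{equation}\label{eq:info}
\E_\Gamma\|\hat a-z\|^2+\E_{\Gamma_h}\|\hat a-z_h\|^2\ge c\max\big\{(1+B_T)^{-\frac{2p}{2p+1}},\,T^{-\frac p{p+1}}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
We use Le Cam's two-point method. Choose $\delta\le\varsigma/2$ small enough for Lemma~\ref{lem:pert}. Let $P$ and $P_h$ be the joint laws of the internal randomness and the observations of $T$ rounds in $\Gamma$ and $\Gamma_h$. Given the past, the observations in round $t$ differ only by the shift $f_h(a(t))$ in the mean of one Gaussian variable. The chain rule for relative entropy and Lemma~\ref{lem:pert} give
\[
\mathrm{KL}(P\|P_h)=\frac1{2\varsigma^2}\E_\Gamma\sum_{t=1}^Tf_h(a(t))^2\le\frac{\delta^2h^{2p+1}}{\varsigma^2}\min\{B_T,2hT\}\le\frac12 .
\]
Here we used $\min\{x,2h\}^2\le2h\min\{x,2h\}$ for $x\ge0$, and then the definition of $h$.

By Pinsker's inequality, the total variation distance between $P$ and $P_h$ is at most $1/2$. So the measure $\min\{P,P_h\}$ has mass at least $1/2$. Integrating
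\[
\|\hat a-z\|^2+\|\hat a-z_h\|^2\ge\tfrac12\|z-z_h\|^2\ge ch^{2p}
\]
against this measure proves \eqref{eq:info}.
\end{proof}

For $p=1$, locating the v-GNE to within a small distance $\epsilon$ thus requires $B_T\ge c\epsilon^{-3}$, however many rounds are available. The second term in \eqref{eq:info} is the classical rate of zeroth-order optimization \cite{PT}. The first comes from the coupling.

\subsection{Classification of feasible sets}

Given a procedure, let $\bar R_T$, $\bar\Err_T$ and $\bar V_T$ be the suprema over $\G_p(\nu,L)$ of $R_T$, $\Err_T$ and $\E\sum_{t\le T}v(a(t))$.

\begin{theorem}\label{th:main}
Fix $A,K,l$ satisfying Assumption~\ref{as:sets}, $p\ge1$ and $\nu,\varsigma>0$, and let $L$ be sufficiently large.

1) If $X$ is a product, then for each $T\ge2$ there is a feasible procedure with $\bar R_T\le c\sqrt{T\ln T}$.

2) If $X$ is not a product, then every procedure satisfies, for all $T\ge1$,
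\begin{equation}\label{eq:lower}
\bar R_T\ge cT^{\frac{2p+1}{4p+1}},\qquad \bar\Err_T\ge cT^{-\frac p{p+1}},\qquad \bar R_T^{\,2p}\,\bar\Err_T^{\,2p+1}\ge c,
\end{equation}
with $c$ independent of the procedure. Algorithm~\ref{alg} attains the third bound for every $\alpha$ in Theorem~\ref{th:upper}, the first for the smallest $\alpha$, and the second for the largest. In particular, the minimax regret is $\Theta(T^{(2p+1)/(4p+1)})$.

3) If $\aff X$ is a product, the rates of Theorem~\ref{th:upper} are attained by a feasible procedure.

4) If $\aff X$ is not a product, every procedure satisfies $(1+\bar V_T)^{2p}\,\bar\Err_T^{\,2p+1}\ge c$. Moreover, no feasible procedure has $\Err_T\to0$ for all games in $\G_p(\nu,L)$, and this remains true for $\varsigma=0$.
\end{theorem}

\begin{proof}
Part 1) is an adaptation of the barrier methods of \cite{HL,BLZZ} to our feedback and regret. It serves as the benchmark and is proved in Appendix~\ref{app:product}. We prove the other parts in four steps.

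\textbf{Step 1. The games.} Suppose $X$ is not a product, and take $z$ and $j$ from Lemma~\ref{lem:geom}. Let $\Gamma$ have the costs
\[
J^{i'}(a)=\nu\|a^{i'}-z^{i'}\|^2-\langle K_j^{i'},a^{i'}\rangle,\qquad i'\in[N].
\]
For large $L$ it belongs to $\G_p(2\nu,L/2)$. Its v-GNE is $z$, because $\langle M(z),a-z\rangle=-g_j(a)\ge0$ on $X$. Its gap is $\Psi(a)=\nu\|a-z\|^2-g_j(a)$, so
\begin{equation}\label{eq:base}
\nu\|a-z\|^2+|g_j(a)|=\Psi(a)+2[g_j(a)]_+\le2\ell(a),\qquad a\in A .
\end{equation}
In $\Gamma_h$, the second term of \eqref{eq:pert} cancels in the definition of the gap. Hence the gap of $\Gamma_h$ is $\Psi_h=\Phi_h-\min_X\Phi_h$, where
\[
\Phi_h(a)=\nu\|a-z\|^2-g_j(a)+\delta h^{p+1}\sin(y(a)/h).
\]
Since $\nabla\Phi_h=M_h$, this function is $\nu$-strongly convex on $A$ and is minimized over $X$ at $z_h$. Lemma~\ref{lem:gap} gives $\langle M_h(z_h),a-z_h\rangle\ge-\Lambda v(a)$. Therefore the loss $\ell_h$ of $\Gamma_h$ satisfies
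\begin{equation}\label{eq:alt}
\tfrac\nu2\|a-z_h\|^2\le\Psi_h(a)+\Lambda v(a)\le\Lambda\ell_h(a),\qquad a\in A.
\end{equation}

\textbf{Step 2. Proof of 2).} By \eqref{eq:base}, $B_T\le2\bar R_T$. The value of $h$ in Theorem~\ref{th:info} does not depend on the estimate. We may thus apply \eqref{eq:info} to $\hat a=a(t)$ for each $t\le T$ and sum. With \eqref{eq:base} and \eqref{eq:alt}, this yields
\[
\bar R_T\ge cT(1+\bar R_T)^{-\frac{2p}{2p+1}} .
\]
In particular $\bar R_T$ is bounded away from zero, so $1+\bar R_T\le c\bar R_T$. The first bound in \eqref{eq:lower} follows. The other two follow from \eqref{eq:info} with $\hat a=\hat a(T)$. The matching upper bounds are those of Theorem~\ref{th:upper}.

\textbf{Step 3. Proof of 3).} Move the origin to a point of $\ri X\subset\inte A$. Then $\aff X=W^1\times\dots\times W^N$ for linear subspaces $W^i$. Restrict player $i$ to $A^i\cap W^i$, in orthonormal coordinates of $W^i$. This preserves Assumptions~\ref{as:sets}--\ref{as:smooth}, the v-GNE and the loss. A constraint that is active at the origin vanishes on $\aff X$ and can be deleted. All remaining constraints hold strictly at the origin, so Theorem~\ref{th:upper} applies with $l>0$.

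\textbf{Step 4. Proof of 4).} If $\aff X$ is not a product, neither is $X$. By Lemma~\ref{lem:geom}, we can arrange in Step 1 that $g_j=0$ on $X$. Then $|g_j(a)|\le\|K_j\|\dist(a,X)\le cv(a)$ on $A$. Thus $B_T\le c\bar V_T$, and \eqref{eq:info} gives the first claim.

By Lemma~\ref{lem:pert}, the games $\Gamma$ and $\Gamma_1$ have the same costs on $X$ but different v-GNE. For any $\varsigma\ge0$, the estimates of a feasible procedure have the same law in both games. They cannot converge to both equilibria.
\end{proof}

\begin{remark}
The games in this proof are potential games in which each $M^i$ depends only on $a^i$. If noisy values of the potential were observed, part 1) with $N=1$ would give regret $O(\sqrt{T\ln T})$ on the same set $X$. The exponent $3/5$ therefore needs both a shared constraint and individual payoffs.
\end{remark}

\section{Example}

Let $A^1=A^2=[-1,1]$ and $J^i(a)=\frac12(a^i-1)^2$. Consider three ways of rationing one unit of a resource:
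\[
\text{(a) } a^1\le\tfrac12,\ a^2\le\tfrac12;\qquad \text{(b) } a^1+a^2\le1;\qquad \text{(c) } a^1+a^2=1 .
\]
The v-GNE is $z=[\frac12,\frac12]$ in all three cases. Now add $\epsilon(a^1+a^2-1)$ to $J^1$, with $0<\epsilon<1/2$. No payoff on the line $a^1+a^2=1$ changes. In (a) the equilibrium stays at $z$, while in (b) and (c) it moves to $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$.

For $p=1$, Theorem~\ref{th:main} classifies the three feasible sets as follows. In (a), feasible play achieves regret $O(\sqrt{T\ln T})$. In (b), feasible play is possible and the minimax regret is $\Theta(T^{3/5})$. In (c), the minimax regret is the same, but violation is unavoidable.

Case (b) also gives an informal reading of the exponent. There $\Psi(a)=\frac12\|a-z\|^2+\frac12(1-a^1-a^2)$. A round with slack $s$ costs about $s$ and shows a signal of size $\epsilon s$. The perturbation \eqref{eq:pert} makes slack beyond order $\epsilon$ useless. Detecting the change therefore takes about $\epsilon^{-4}$ rounds at a total cost of $\epsilon^{-3}$, whereas ignoring it costs $T\epsilon^2$. The two balance at $\epsilon=T^{-1/5}$, where both equal $T^{3/5}$.

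\section{Conclusion}

We showed that shared constraints are harder to learn with than local ones, although the optimal error $T^{-1/2}$ is the same in both cases. The difference lies in the actions that must be played. For Lipschitz pseudo-gradients, any coupling of the feasible set raises the minimax regret to order $T^{3/5}$, and optimal accuracy forces regret of order $T^{3/4}$. Coupling of the affine hull rules out feasible learning altogether. Our algorithm matches the lower bounds up to constants, whose dependence on the dimension we did not optimize. Like that of \cite{TK25}, it uses exact constraint values. The lower bounds remain valid when these values are noisy, and it is open whether they can then be attained.

\appendix

\section{Proofs of Lemmas~\ref{lem:gap} and~\ref{lem:geom}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose $x_0\in C$ and $r_0>0$ such that the closed ball of radius $r_0$ around $x_0$ lies in $A$. Let $a\in A\setminus C$, $a'=\Proj_Ca$ and $s=\|a'-a\|$. Hoffman's bound for a nonempty polyhedron \cite{Hoffman} states that $s\le H_0v(a)$, with $H_0$ depending only on $K$. The point
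\[
x=\frac{r_0a'+sx_0}{r_0+s}=\frac{r_0}{r_0+s}\,a+\frac s{r_0+s}\Big(x_0+\frac{r_0}s(a'-a)\Big)
\]
lies in $C$ by the first expression and in $A$ by the second. The second also gives $\|x-a\|\le s\Delta/r_0$. So we can take $H=H_0\Delta/r_0$.

Since $\|M(a^*)\|\le\sqrt NL$, the definition of the v-GNE gives
\[
\langle M(a^*),a-a^*\rangle\ge\langle M(a^*),a-\Proj_Xa\rangle\ge-\sqrt NLHv(a),\qquad a\in A.
\]
This proves $\phi\ge v$. By Assumption~\ref{as:mon}, $J^i(\cdot,a^{-i})$ is $\nu$-strongly convex on $A^i$. Hence, for $b\in X$,
\begin{align*}
\sum_i\big(J^i(a)-J^i(b^i,a^{-i})\big)&\le\langle M(a),a-b\rangle-\tfrac\nu2\|a-b\|^2\\
&\le\langle M(a^*),a-a^*\rangle+L\|a-a^*\|\|a-b\|-\tfrac\nu2\|a-b\|^2\\
&\le\phi(a)+\tfrac{L^2}{2\nu}\|a-a^*\|^2 .
\end{align*}
The last expression is nonnegative, so it bounds $[\Psi(a)]_+$. Adding $v\le\phi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
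Fix $z_0\in\ri X$. It is a convex combination, with positive weights, of a point of $X\cap\inte A$ and a point of $X$. Hence $z_0\in\inte A$.

The constraints active at $z_0$ are exactly those that vanish on $X$. Let $I_0$ index them. Since $z_0\in\inte A$, the direction space of $\aff X$ is
\[
W=\{w:\langle K_j,w\rangle=0\text{ for all }j\in I_0\}.
\]
Let $\Pi_i$ be the map that sets all blocks except the $i$th to zero. Then $\aff X$ is a product if and only if $\Pi_iW\subset W$ for all $i$. If this fails, there are $w\in W$, $i\in[N]$ and $j\in I_0$ with $\langle K_j^i,w^i\rangle\ne0$. After scaling $w$ we have $z_0\pm w\in X$, so $j$ is transferable at $z_0$.

Now suppose that $\aff X$ is a product and $X$ is not. The set $Y=A\cap\aff X$ is a product. Choose a minimal index set $I_1$ such that
\[
X=\{a\in Y:g_j(a)\le0\text{ for all }j\in I_1\}.
\]
By minimality, $I_1\cap I_0=\emptyset$. On $Y$ we have $g_j(a)=g_j(z_0)+\langle\kappa_j,a-z_0\rangle$, where $\kappa_j=\Proj_WK_j$. If each $\kappa_j$, $j\in I_1$, had at most one nonzero block, $X$ would be a product. So for some $j\in I_1$ there are two nonzero blocks $\kappa_j^i$ and $\kappa_j^{i'}$. The vector
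\[
w=\frac{\Pi_i\kappa_j}{\|\kappa_j^i\|^2}-\frac{\Pi_{i'}\kappa_j}{\|\kappa_j^{i'}\|^2}\in W
\]
satisfies $\langle K_j,w\rangle=0$ and $\langle K_j^i,w^i\rangle=\langle\kappa_j,\Pi_iw\rangle=1$.

By minimality, some $x\in Y$ violates constraint $j$ and no other constraint in $I_1$. Let $z$ be the point of the open segment between $z_0$ and $x$ at which $g_j(z)=0$. Then $z\in\inte A$, and the other constraints in $I_1$ hold strictly at $z$. After scaling $w$ we have $z\pm w\in X$, so $j$ is transferable at $z$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}, part 1)}\label{app:product}

Let $X=X^1\times\dots\times X^N$. Restricting each player to $\aff X^i$, we may assume that $X$ has nonempty interior. Each $X^i$ has a self-concordant barrier $B^i$. Their sum $B(x)=\sum_iB^i(x^i)$ is a self-concordant barrier for $X$, with some parameter $\vartheta$ and a minimizer $x_1$. We use three standard facts, in which $x\in\inte X$; see \cite[Ch.~2]{NN} and \cite[Ch.~4]{Nes}.
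\begin{itemize}
\item[(i)] If $\langle w,\nabla^2B(x)w\rangle\le1$, then $x+w\in X$.
\item[(ii)] The point $x^\circ=(1-1/T)a^*+x_1/T$ satisfies $B(x^\circ)-B(x_1)\le\vartheta\ln T$.
\item[(iii)] If $F$ is the sum of $B$ and a convex quadratic, and $\chi=\langle\nabla F(x),\nabla^2F(x)^{-1}\nabla F(x)\rangle\le1/4$, then $F(x)-\min F\le\chi$.
\end{itemize}

Set $\gamma=\sqrt{(\ln T)/T}$ and $F_0=B$. In round $t$, let $x_t$ minimize $F_{t-1}$, and put $\Sigma_t=\nabla^2B(x_t)+\gamma\nu tI$. This matrix is block diagonal, which is where the product structure is used. It thus has an orthonormal eigenbasis $w_1,\dots,w_D$ in which each $w_q$ is supported on the block of one player $i(q)$. Let $s_q=(D\langle w_q,\Sigma_tw_q\rangle)^{-1/2}$, draw independent uniform signs $u_q$, and define
\begin{gather*}
a(t)=x_t+\sum_qs_qu_qw_q,\qquad m_t=\sum_q\big(J^{i(q)}(a(t))+\zeta^{i(q)}(t)\big)\frac{u_q}{s_q}w_q,\\
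F_t(x)=F_{t-1}(x)+\gamma\langle m_t,x-x_t\rangle+\tfrac{\gamma\nu}2\|x-x_t\|^2 .
\end{gather*}
By (i), $a(t)\in X$. Also $\|a(t)-x_t\|^2\le1/(\gamma\nu t)$. The argument for \eqref{eq:ftc}, applied along each $w_q$, shows that the conditional mean of $m_t$ is within $c(\gamma t)^{-1/2}$ of $M(x_t)$.

For the analysis, replace by zero every noise value whose modulus exceeds $T^{1/4}$. The noise stays centered. The trajectory changes with probability at most $2NT\exp(-\sqrt T/(2\varsigma^2))$, so $R_T$ changes by $o(1)$.

We have $\nabla F_t(x_t)=\gamma m_t$ and $\nabla^2F_t(x_t)=\Sigma_t$. The quantity in (iii) is therefore
\[
\chi_t=\gamma^2D\sum_q\big(J^{i(q)}(a(t))+\zeta^{i(q)}(t)\big)^2 .
\]
It is at most $1/4$ for large $T$, and $\E\chi_t\le c\gamma^2$. Since $F_t(x_t)=\min F_{t-1}$, fact (iii) gives $F_T(x^\circ)\ge B(x_1)-\sum_t\chi_t$. By (ii),
\[
\E\sum_{t=1}^T\Big(\langle m_t,x_t-x^\circ\rangle-\frac\nu2\|x_t-x^\circ\|^2\Big)\le\frac{\vartheta\ln T}\gamma+c\gamma T .
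\]
By Young's inequality, replacing $m_t$ with $M(x_t)$ costs at most $\frac\nu4\E\|x_t-x^\circ\|^2+c/(\gamma t)$ in round $t$. Replacing $x^\circ$ with $a^*$ then costs $O(1)$ in total. Strong monotonicity now gives
\[
\E\sum_{t=1}^T\Big(\phi(x_t)+\frac\nu4\|x_t-a^*\|^2\Big)\le c\sqrt{T\ln T}.
\]
The function $\phi$ is nonnegative and affine on $X$, and $a(t)$ has conditional mean $x_t$. Hence $\E\phi(a(t))=\E\phi(x_t)$. Moreover, $\sum_t\|a(t)-x_t\|^2\le c\sqrt{T\ln T}$. Lemma~\ref{lem:gap} yields $R_T\le c\sqrt{T\ln T}$, uniformly over $\G_p(\nu,L)$. \qed

\end{document}
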